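# Network Design with Both Degree and Order Constraints: Additive Guarantees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lau, Naor, Salavatipour and Singh studied two kinds of side constraints in network design: bounds B_v on the degrees, and a lower bound k on the number of vertices spanned. We impose both at once, in undirected graphs without edge costs.

Given nonnegative vertex weights, we find in polynomial time a tree with degrees at most B_v + 1 that is at least as heavy as every tree with degrees at most B_v. Hence MINIMUM DEGREE STEINER k-TREE can be solved to within one of the optimum, which is best possible unless P = NP. This extends the theorem of Fürer and Raghavachari from a prescribed set of terminals to a set that the algorithm must choose. To our knowledge, no constant ratio had been published for general graphs.

We prove the same statement for 2-edge-connected subgraphs, with degrees at most B_v + C for an absolute constant C. The proof relaxes a linear program whose vertex variables need never become integral, and returns the support of a fractional solution.

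## 1. INTRODUCTION

Degree bounds are well understood when the vertices to be connected are given in advance. For spanning trees, Steiner trees and networks of bounded edge-connectivity, they can be met up to an additive constant [3, 5, 12, 13, 14].

An *order constraint* leaves the choice of vertices to the designer. Lau, Naor, Salavatipour and Singh [12] introduced the (k, λ)-subgraph problem, in which one seeks a λ-edge-connected subgraph on at least k vertices. They treated degree constraints and order constraints separately.

The combination looks much harder than either part. With all bounds equal to two, the cases λ = 1 and λ = 2 are LONGEST PATH and LONGEST CYCLE. Moreover, the capacity of a vertex becomes available only if that vertex is selected, so the packing constraints depend on the solution. We show that for λ ≤ 2 an additive constant in the degrees nevertheless suffices, with no loss in the order.

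### 1.1 Previous Work

Fürer and Raghavachari [3] find a spanning or Steiner tree whose maximum degree is within one of optimal. Goemans [5] and Singh and Lau [14] incorporated costs for spanning trees. For prescribed edge-connectivity requirements, [12] gives degrees 2B_v + 3 at twice the optimal cost. Lau and Singh [13] give degrees B_v + O(r_max), where r_max is the largest requirement.

Without degree bounds, the minimum cost (k, 1)-subgraph problem is k-MST, which has constant factor approximations [4]. For λ = 2, Chekuri and Korula [1] obtained the ratio O(log n log k). They also report an error in the (k, 2)-subgraph algorithm of [12], whose authors independently reached the same ratio by a new method.

Much less is known for the two constraints together. Khandekar, Kortsarz and Nutov [9] gave a ratio polynomial in k for the minimum degree k-arborescence problem, together with logarithmic hardness in directed graphs. Kortsarz and Nutov [11] reduced MINIMUM DEGREE STEINER k-TREE to the minimum degree group Steiner problem, losing a factor O(log k). That problem has polylogarithmic approximations in quasi-polynomial time [6], and in polynomial time for bounded treewidth [2]. We know of no earlier additive guarantee for the combined problem in general graphs.

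### 1.2 New results

The input is an undirected graph G = (V, E), a root r, integer bounds B_v ≥ 1 and rational weights w_v ≥ 0. Parallel edges are allowed, and each edge may be used once. The weight of a subgraph is the total weight of its vertices. A single vertex counts as 2-edge-connected.

**THEOREM 1.1.** *There is a polynomial time algorithm that returns a tree containing r, with degrees at most B_v + 1, whose weight is at least that of every tree containing r with degrees at most B_v.*

**THEOREM 1.2.** *There are an absolute constant C and a polynomial time algorithm that returns a 2-edge-connected subgraph containing r, with degrees at most B_v + C, whose weight is at least that of every 2-edge-connected subgraph containing r with degrees at most B_v.*

Give weight one to a set of terminals and weight zero to all other vertices. Trying all roots and all uniform bounds yields the following.

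**COROLLARY 1.3.** *Let λ ∈ {1, 2}. Suppose some λ-edge-connected subgraph of maximum degree Δ contains at least k terminals. Then in polynomial time we can find a λ-edge-connected subgraph with at least k terminals and maximum degree at most Δ + 1 if λ = 1, and at most Δ + C if λ = 2.*

Some violation is necessary in both theorems unless P = NP, by reduction from HAMILTONIAN PATH and HAMILTONIAN CYCLE. So Theorem 1.1 is optimal. We do not optimize C.

As an illustration, LONGEST PATH has no constant factor approximation unless P = NP [8]. Yet Theorem 1.1 finds a tree of maximum degree three with at least as many vertices as a longest path.

We make no claim about total edge cost, or about λ ≥ 3.

### 1.3 Techniques and Overview

For trees (Section 2), we fix a depth-first search tree and reserve the extra unit of degree at each vertex for the edge to its parent. Connectivity then amounts to covering tree edges by vertical paths, which is a flow problem. This covering view is classical and appears, for example, in Khuller and Vishkin [10]. The remaining difficulty is that a vertex earns its weight only if all its ancestors are covered. We remove this dependence exactly, by charging each uncovered vertex a recursively computed penalty.

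For 2-edge-connectivity (Section 3), we use Jain's uncrossing [7] and the iterative relaxation of [12]. In our linear program the support of every feasible point is 2-edge-connected, so it is enough to make the support sparse. The cut requirements are now real variables, and the usual token argument, which relies on integral requirements, does not apply. Instead we group vertices whose values are forced to be equal and argue modulo that value within each group. We then show that only few groups matter. One step, which bounds exceptional configurations by the capacity of a cut, is in the spirit of [13].

## 2. TREES WITH DEGREE AND ORDER CONSTRAINTS

We may assume that G is connected. Fix a depth-first search tree T rooted at r. Let T_v be the set of descendants of v, including v. Every edge of G joins a vertex u to a descendant z, and we regard it as an *arc* (u, z). This arc *covers* v if z ∈ T_v and u ∉ T_v.

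Put b_r = B_r, and b_v = B_v − 1 for v ≠ r. A set J of arcs is *admissible* if at most b_u of its arcs leave each vertex u.

The *heads* of J are r and the vertices not covered by J. The *region* of a head h is the set of vertices whose nearest head ancestor is h, where a vertex counts as its own ancestor. The regions partition V. For each arc of J, its two ends and all the vertices it covers lie in a single region.

### 2.1 Reduction to Covering

**LEMMA 2.1.** *If a tree H contains r and has degrees at most B_v, then V(H) lies in the region of r for some admissible J.*

PROOF. Orient H away from r. Let J consist of the edges of H that then point from an ancestor to a descendant in T. Every vertex of H other than r has an entering edge, so J is admissible.

Let v ≠ r be an ancestor in T of some z ∈ V(H). The path from r to z in H enters T_v, and it can do so only from a proper ancestor of v. The entering edge therefore belongs to J and covers v. □

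**LEMMA 2.2.** *For an admissible J, we can find in polynomial time a tree spanning the region of r with degrees at most B_v + 1.*

PROOF. Form a digraph on this region. It contains the arcs of J in the region, and an arc from each v ≠ r to its parent.

Every v is reachable from r, by induction on depth. Indeed, take an arc (u, z) ∈ J covering v. The proper ancestor u is reachable, and from z we can follow parent arcs up to v.

Take a spanning arborescence rooted at r. A vertex v ≠ r has one entering arc and at most b_v + 1 = B_v leaving arcs. The root has at most B_r arcs. □

### 2.2 Proof of Theorem 1.1

By the two lemmas, it suffices to maximize the weight of the region of r.

A *solution for v* is an admissible set of arcs with both ends in T_v. Define its heads and regions within T_v, counting v as a head. Let ω_v ≥ 0 be the largest weight of the region of v over all solutions for v. The *penalty* of a solution J for v is

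p(J) = Σ { ω_h : h ∈ T_v − v, and h is not covered by J }.

**LEMMA 2.3.** *We have ω_v = w(T_v) − min p(J), where J ranges over the solutions for v. In every minimizer, the region of v has weight ω_v.*

PROOF. Let J be a solution for v and let h be a head. The arcs of J inside the region of h form a solution for h in which h has the same region. So that region weighs at most ω_h. Summing over the heads h ≠ v gives

w(T_v) − p(J) ≤ w(region of v) ≤ ω_v.  (1)

It remains to find one J for which both inequalities are tight. We show by induction on |T_v| that there is a solution in which the region of every head h weighs exactly ω_h.

Take a solution attaining ω_v and discard its arcs outside the region of v. The rest of T_v is a disjoint union of sets T_h. In each of these, add the solution given by induction. No added arc covers the top vertex h, and different parts use different tails. Hence the union is admissible and has the required property. □

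Suppose ω_h is known for all proper descendants h of v. Then p can be minimized as follows.

> **Figure 1: Computing ω_v**
>
> 1. Create two nodes u and u′ for each u ∈ T_v, and an arc u → u′ of capacity b_u.
> 2. For each arc (u, z) inside T_v, create an arc u′ → z of capacity 1.
> 3. For each h ∈ T_v − v, create two arcs from h to its parent. One has capacity 1 and cost −ω_h, and the other has infinite capacity. All unspecified costs are zero.
> 4. Find an integral circulation of minimum cost. Let J consist of the arcs from Step 2 that carry flow.

Every integral circulation gives an admissible J. Conversely, every admissible J gives a circulation, by returning each unit from z to u along parent arcs.

Apply flow conservation to the set of nodes u, u′ with u ∈ T_h. It shows that the flow from h to its parent equals the number of arcs of J covering h. Since ω_h ≥ 0, the cheapest circulation for a given J has cost p(J) − Σ_{h ∈ T_v − v} ω_h. So Step 4 minimizes p.

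We process the vertices from the leaves upward and apply Lemma 2.2 to the solution found for r. This takes |V| minimum cost circulation computations and proves Theorem 1.1. □

## 3. 2-EDGE-CONNECTED SUBGRAPHS WITH DEGREE AND ORDER CONSTRAINTS

### 3.1 The Algorithm

Write δ(S) for the set of edges with exactly one end in S, and x(U) = Σ_{e∈U} x_e. Write x(X, Y) for the total value of the edges between disjoint sets X and Y. Let W be the set of vertices whose degree constraints are still present. We use the following relaxation.

    (LP)  maximize    Σ w_v y_v
          subject to  x(δ(S)) ≥ 2 y_v       for v ∈ S ⊆ V − r
                      x(δ(v)) ≤ B_v y_v     for v ∈ W
                      0 ≤ x_e ≤ y_v         for each end v of e
                      0 ≤ y_v ≤ 1,  y_r = 1.

The cut constraints can be separated by minimum cut computations.

> **Figure 2: The algorithm for Theorem 1.2**
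>
> Start with W = V and repeat the following steps.
>
> 1. Find an optimal extreme point of (LP) that maximizes Σ x_e + Σ y_v among the optimal solutions.
> 2. If some edge or vertex has value zero, delete it and return to Step 1.
> 3. If G − (W ∪ {r}) has a cycle, possibly of length two, contract it and add up its vertex weights. Set the resulting loops aside and return to Step 1.
> 4. If some v ∈ W has deg_G(v) ≤ B_v + C, remove v from W and return to Step 1.
> 5. Undo all contractions in the remaining graph, restoring the edges set aside, and return it.

**LEMMA 3.1.** *There is an absolute constant C such that, if W ≠ ∅ and neither Step 2 nor Step 3 applies, then Step 4 applies.*

**Proof of Theorem 1.2.** The incidence vector of any subgraph to which the theorem compares is feasible for the first LP. Steps 2 and 4 do not decrease the LP value. Neither does Step 3, because we may give the new vertex the largest y-value on the cycle. Each step reduces |V| + |E| + |W|, so the running time is polynomial.

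In the final graph all variables are positive. Let ∅ ≠ S ⊆ V − r. Then δ(S) contains an edge e, say with end v ∈ S, and x(δ(S)) ≥ 2y_v ≥ 2x_e. So δ(S) has at least two edges, and the final graph is 2-edge-connected. Expanding cycles preserves this property. Since y ≤ 1, the weight of the output is at least the LP value.

By Lemma 3.1, W is empty at the end. Vertices of W are never contracted. So each original vertex of the output had at most B_v + C undeleted edges when it left W. □

The rest of the paper proves Lemma 3.1. Fix the point (x, y) of Step 1, and put

A = W ∪ {r},  a = |A|,  F = G − A.

All variables are positive and F is a forest. By Step 1 and w ≥ 0, the point is *maximal*: no other feasible point is at least as large in every coordinate. All constants hidden in O(·) are absolute.

### 3.2 Tight Sets

The *level* of a vertex v is y_v. The level lev(S) of a set S is the largest level in S, and the vertices attaining it *lead* S. A nonempty set S ⊆ V − r is *tight* if x(δ(S)) = 2 lev(S). A vertex v is tight if {v} is tight. An edge e is *full at* its end v if x_e = y_v.

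Let X and Y be tight sets led by u and v, respectively. Submodularity and posimodularity of the cut function give the following.

**(U)** If u ∈ Y, then X ∩ Y and X ∪ Y are tight and are led by u and v, respectively. If u ∉ Y and v ∉ X, the same holds for X − Y and Y − X. In both cases, since x > 0, the incidence vectors of the two new cuts have the same sum as those of δ(X) and δ(Y).

**CLAIM 3.2.** *(a) Every vertex of level less than 1 leads a tight set.*

*(b) On a path of F, every vertex and edge has value at least the smaller level of the two ends. In particular, x_uv = min(y_u, y_v) for each edge uv of F.*

PROOF. For (a), if v led no tight set then y_v could be increased.

For (b), let t be the smaller level, and raise to t all values on the path that are below t. A set containing a raised vertex either contains an end of the path or is crossed by the path twice. So the cut constraints still hold, and the other constraints clearly do. By maximality, nothing was raised. □

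The vertices of level 1 form the *top class*. Two other vertices are in the same *class* if they lead a common tight set. By (U) and Claim 3.2(a), this is an equivalence relation. Also by (U), each class other than the top one is contained in a tight set that it leads.

**CLAIM 3.3.** *An edge that is full at a vertex of a class Q either has both ends in Q, or goes to a vertex of higher level. There are at most two edges of the second kind.*

We call edges of the first kind *inner edges* of Q, and edges of the second kind *exits* of Q.

PROOF. The other end of a full edge cannot have lower level. Suppose x_uv = y_u = y_v = t < 1, and let X and Y be tight sets led by u and v. If u ∈ Y or v ∈ X, then u and v are in the same class. Otherwise X − Y and Y − X are disjoint tight sets joined by uv. Their union has cut value at most 4t − 2t, so it is tight and is led by both u and v.

For the last statement, the top class has no exits. For any other class, of level t, every exit has value t and leaves a tight set of cut value 2t that contains the class. □

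**CLAIM 3.4.** *There is a maximal laminar family 𝓛 of tight sets such that every class other than the top one is contained in a member of 𝓛 that it leads.*

PROOF. We choose one set for each class, in order of nondecreasing level. For a class Q, start with any tight set X that contains Q and is led by Q.

Consider in turn each inclusionwise maximal set N chosen earlier, say for the class Q′. The set N contains no vertex of Q, since such a vertex would lead N. Replace X by X ∪ N if X meets Q′, and by X − N otherwise. By (U), X remains tight, contains Q and is led by Q. The maximal sets N are disjoint, so in the end X contains or avoids each of them.

Finally, extend the chosen sets to a maximal laminar family of tight sets. □

Every member of 𝓛 led by Q is nested with the set chosen for Q. So there is a largest such member, N_Q, and it contains Q and all the others.

Call Q *deep* if it is the top class or N_Q meets A. Otherwise call Q *shallow*. A vertex is deep or shallow according to its class. All vertices of A are deep. Let D be the number of deep classes.

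Group the members S of 𝓛 that meet A according to S ∩ A. Each group is a *chain* under inclusion. The sets S ∩ A form a laminar family, so there are fewer than 2a chains. If S ⊂ S′ are consecutive in a chain, we call S′ − S a *ring*. Rings avoid A.

**CLAIM 3.5.** *The rings are pairwise disjoint. Every deep vertex in a ring S′ − S leads S′. If lev(S) < lev(S′), then S = N_Q for the class Q that leads S.*

PROOF. A member of 𝓛 that meets A and lies strictly inside S′ must meet S. Since S and S′ are consecutive, it lies inside S. This gives disjointness.

Now let Q be a deep class that meets S′ and has level below lev(S′). Then N_Q lies strictly inside S′, so Q ⊆ N_Q ⊆ S. Both remaining statements follow. □

Next consider a tight set S that avoids A. It is connected, since otherwise the component containing a leader would violate a cut constraint. So S induces a subtree of F. Root this subtree at a leader p, and let e_v be the edge from v toward p. Then

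x(δ(S)) = Σ_{v∈S} x(δ(v)) − 2 Σ_{v∈S−p} x(e_v) ≥ 2y_p.  (2)

Equality holds, so every v ∈ S is tight and every e_v is full at v. In particular, all shallow vertices are tight.

### 3.3 A Reduced Linear System

We now contract the shallow vertices. Let K be a component of the subgraph of F that they induce. By Claims 3.2(b) and 3.3, an edge of F from K to a deep vertex has ends of different levels.

By Claim 3.2(b), at most one such edge goes up in level, and if there is one, it starts at a leader p of K. In that case, call its other end the *parent* of p. Otherwise choose any leader p of K, and call K *floating*. The parent of every other vertex of K is its neighbor toward p.

By Claim 3.2(b), the edge e_v from v to its parent is full at v. Since v is tight,

x(e_v) = x(δ(v) − e_v).  (3)

Contract all the edges e_v, and call the resulting graph Ĝ. Its vertices are the deep vertices of G and one *floating vertex* for each floating component. Deep vertices keep their names and levels. By (3), they also keep the value x(δ(v)).

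Each edge of Ĝ is an inner edge of a deep class, an exit of a deep class, or a *free edge*. A free edge is one that has an end in A and is not full at any deep vertex. From now on, "exit" refers to deep classes only. Two facts will be used repeatedly.

- A free edge incident in Ĝ with a deep vertex v has value strictly between 0 and y_v.
- Every edge at a floating vertex is free or is an exit.

Let S ∈ 𝓛 meet A. Working from parents to children, move each shallow vertex that has a parent to the same side of the cut as its parent. By (3), no move increases the cut value. No move decreases it either, because the set keeps a deep leader. So whenever v actually moves, e_v leaves the cut and all of δ(v) − e_v enters it.

The result is a vertex set of Ĝ with the same cut value and the same deep vertices as S. This operation preserves inclusions and differences. We therefore speak of chains and rings in Ĝ, and Claim 3.5 continues to apply to their deep vertices. Every set X of Ĝ avoiding r satisfies x(δ(X)) ≥ 2y_v for each deep v ∈ X.

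Introduce an unknown d_e for each edge of Ĝ, and an unknown d_Q for each deep class, with d_Q = 0 for the top class. If Q leads S, write d_S = d_Q. Let P be the space of solutions of the following equations.

- **(P1)** d_e = d_Q for every inner edge and every exit e of a deep class Q.
- **(P2)** d(δ(v)) = 2d_Q for every tight vertex v ∉ A of a deep class Q.
- **(P3)** For each floating vertex z, at most one equation d(E₁) = d(E₂), specified below. Here E₁ and E₂ partition δ(z), and x(E₁) = x(E₂).
- **(P4)** d(δ(S′)) − 2d_{S′} = d(δ(S)) − 2d_S for every ring S′ − S.

Equation (P3) is present if some edge e is full at the chosen leader p of the floating component. In that case x_e = x(δ(p) − e). Expanding the parent edges on both sides by (3) gives the partition E₁, E₂.

The only edges that occur in (P4) are those with an end in the ring.

**LEMMA 3.6.** *dim P ≤ 3a.*

PROOF. We extend each d ∈ P linearly to a perturbation of (x, y) on G. Set d_v = d_Q for v in a deep class Q. For shallow vertices with a parent, working from children to parents, set

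d_v = d(e_v) = d(δ(v) − e_v).

For the chosen leader p of a floating component, set d_p = d(δ(p))/2.

A tight vertex with two full edges has no other edges. Using this and (P1)–(P3), we obtain

d_e = d_v whenever e is full at v, and d(δ(v)) = 2d_v for each tight v ∉ A.  (4)

The moves that took a chain set from G to Ĝ do not change d(δ(S)). So (P4) also holds in G.

Suppose dim P > 3a. Then some nonzero d ∈ P satisfies the following additional equations, of which there are at most 3a:

- d(δ(S)) = 2d_S for the first set S of each chain;
- d(δ(v)) = B_v d_v for each v ∈ W.

We claim that d(δ(X)) = 2d_v for every tight set X and every leader v of X. For members of 𝓛 that meet A, this follows from (P4). For members that avoid A, it follows from (4) and the identity in (2), rooted at v.

For other tight sets X, use induction on the number of members of 𝓛 that properly intersect X. By maximality of 𝓛 there is at least one, say Y. Each of X ∩ Y, X ∪ Y, X − Y and Y − X properly intersects fewer members of 𝓛 than X does [7]. By (U), the equation for X is the sum of the equations for two of these sets, minus the equation for Y. This proves the claim.

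Thus d preserves every constraint of (LP) that holds with equality. This contradicts the choice of (x, y) as an extreme point. □

We need one more observation. Let z be a floating vertex in a ring S′ − S, and suppose that no exit is incident with z. All neighbors of z lie in A, hence in S or outside S′. Neither adding z to S nor removing z from S′ can decrease the respective cut. So z is *balanced*:

x(z, S) = x(z, V − S′).  (5)

### 3.4 Counting Free Edges

**LEMMA 3.7.** *The number m of free edges is O(a + D).*

PROOF. Set all d_Q to zero, and set d_e = 0 on all edges that are not free. This satisfies (P1). We show that m/2 + O(a + D) homogeneous equations on the free edges imply (P2)–(P4). Lemma 3.6 then gives the result.

Call a vertex *special* if it is incident with an exit. There are at most 4D special vertices, and we impose their equations (P2) and (P3) outright.

Apart from a further O(a + D) exceptions, each remaining equation will be charged to two free edges, at their ends outside A. A free edge has at most one such end, and no end will be charged twice.

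*Tight deep vertices.* Let v ∉ A be tight, deep and not special, and let t be its level. The free edges at v have total value a multiple of t, and each has value in (0, t). So their number is not one. Hence (P2) is either vacuous or can be charged to two of them.

*Floating vertices.* Let z be floating and not special. Impose (P3) if it is present. If z lies in a ring, impose also equation (5) with d in place of x.

Each of these equations comes from a partition of δ(z) into two parts of equal x-value. One such partition needs two edges. If there are two different partitions, then no part of one lies inside a part of the other, so there are at least four edges. Thus there are enough edges to charge.

*Rings.* Call a ring *exceptional* if

1. the level increases across it, or
2. it contains a special vertex, or
3. neither 1 nor 2 holds, but it contains a tight deep vertex with a free edge.

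There are at most D rings of the first kind by Claim 3.5, and at most 4D of the second kind.

To count the third kind, divide the chains into maximal runs of sets of equal level. There are at most 2a + D runs. In a run of level t, a ring of the third kind has free edges of total value at least t, as we saw above. Each of these edges ends in A, so it lies in the cut of the first or the last set of the run. Those two cuts have total value 4t. Hence each run has at most four rings of the third kind.

We impose (P4) for all O(a + D) exceptional rings.

Consider any other ring, of level t. Its floating vertices contribute zero to both x(δ(S′)) − x(δ(S)) and d(δ(S′)) − d(δ(S)). The first difference is zero, and inner edges have value t. So a signed sum of the values of the free edges at the deep vertices of the ring is a multiple of t. The number of these edges is therefore not one. They have not been charged yet, because their ends in the ring are not tight. So (P4) is either vacuous or can be charged to two of them. □

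### 3.5 Counting Deep Classes

**LEMMA 3.8.** *D = O(a).*

PROOF. In a chain, let S_0 ⊂ S_1 ⊂ … ⊂ S_q be the largest sets of each level. Let their levels be t_0 < … < t_q, and let Q_i be the class that leads S_i. By Claim 3.5, S_i = N_{Q_i} for i < q.

Call an index i *interior* if 0 < i < q. For an interior index, the deep vertices of R_i = S_i − S_{i−1} are exactly the vertices of Q_i. Every deep class other than the top one has N_Q = S_i for some chain and some index i. So all but O(a) deep classes correspond to interior indices. The sets R_i are disjoint, over all chains.

*Step 1: consecutive classes are linked.* We work in G for this step. Let 1 ≤ i ≤ q, and let Y be a component of S_i − S_0. Adding Y to S_0 increases the cut value by at least 2 max(0, lev(Y) − t_0). These increases add up to 2(t_i − t_0). So exactly one component has level above t_0.

Let i be interior. It follows that any two vertices of Q_i are joined by a path of F inside S_i. By Claims 3.2(b) and 3.3, this path stays in Q_i. Thus Q_i is a subtree of F, and its edges have value t_i.

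Likewise, F has a path from Q_i to Q_{i+1} inside S_{i+1}. Take a shortest one. By the same two claims, its first edge e_i is an exit of Q_i, and all its later vertices have level above t_i. Its internal vertices lie in R_{i+1} − Q_{i+1}, so they are shallow. They are contracted into the last vertex of the path. Hence e_i joins Q_i to Q_{i+1} ∩ R_{i+1} in Ĝ. We call e_i a *link*.

Suppose Q_i has a second exit. By Claim 3.2(b), it is not an edge of F. So it goes to a vertex of A outside the sets of the chain, and it lies in δ(S_j) for all j ≥ i. Two exits of an interior class Q_j would make up all of δ(S_j). So no later interior class of the chain has two exits.

Consequently, all but O(a) exits are links.

*Step 2: most indices are clean.* We return to Ĝ. Call a free edge at Q_i *inward* if its end in A lies in S_0, and *outward* otherwise. Let in_i and out_i be the total values of these two kinds of edges. Call an interior index i ≥ 2 *clean* if

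- the only exits with an end in R_i are e_{i−1} and e_i, and
- in_i < t_0/2.

In each chain, Σ in_i ≤ x(δ(S_0)) = 2t_0. Together with Step 1, this shows that all but O(a) interior indices are clean.

Let i be clean, and put s = t_{i−1} and t = t_i. The floating vertices of R_i are balanced and have neighbors only in A. So we may ignore them when computing cut values in the chain. The edges leaving Q_i are e_{i−1} of value s, e_i of value t, and free edges. Comparing δ(S_{i−1}) with δ(S_i) gives

out_i − in_i = t − s.  (6)

*Step 3: if i is clean and in_i > 0, then some nonzero d ∈ P is supported on the free edges at Q_i.*

Choose a ring S′ − S inside R_i whose set Z of deep vertices has an inward edge. Let g be the total value of the inward edges at Z, so that 0 < g < t_0/2. We claim that

x(δ(Z)) ≡ 2g (mod t).  (7)

We have 2t = x(δ(S)) + x(δ(Z)) − 2x(Z, S). If S has level t, then e_{i−1} could contribute to x(Z, S) only if it ended beyond the first ring of R_i. So we look at that first ring, with set of deep vertices Z₁.

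Here S = S_{i−1}. Since x(δ(Z₁)) ≥ 2t, the identity gives x(Z₁, S_{i−1}) ≥ s > in_i. So e_{i−1} ends in Z₁.

If Z = Z₁, then x(Z, S) = s + g, and hence x(δ(Z)) = 2t + 2g. Otherwise x(δ(S)) = 2t and x(Z, S) ≡ g (mod t). This proves (7).

The edges inside Z have value t, and a tight vertex v ∈ Z has x(δ(v)) = 2t. Let f be the total value of the free edges at the non-tight vertices of Z. Then (7) gives

2g ≡ f (mod t)  or  2g ≡ f + s (mod t).  (8)

We distinguish three cases, by the number of free edges at non-tight vertices of Z.

*At least two.* Change two of them by ±1, with signs chosen to satisfy (P4). This gives the required d.

*None.* Then f = 0, and (8) contradicts 0 < 2g < s < t.

*Exactly one, say e.* If no tight vertex of Z had an inward edge, we would have f = g, again contradicting (8). So some tight vertex v ∈ Z has an inward edge e′.

Suppose e′ is the only free edge at v. Since x(δ(v)) = 2t, the link e_{i−1} must end at v, and s + x_{e′} = t. But then S_{i−1} ∪ {v} has cut value 2s < 2t, which is impossible.

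So v has another free edge e″. Put d_{e′} = 1 and d_{e″} = −1, and choose d_e to satisfy (P4). This gives the required d.

*Step 4: if i and i + 1 are clean and in_i = in_{i+1} = 0, then some d ∈ P is nonzero on a free edge, and vanishes on all free edges not at Q_i ∪ Q_{i+1}.*

Let j ∈ {i, i + 1}. By (6), x(δ(Q_j)) = 2t_j. Since Q_j is a tree with edges of value t_j, all its vertices are tight. A tight vertex with two edges of value t_j has no other edges. So Q_j is a path, possibly a single vertex. The link e_j is attached at one end. The link e_{j−1} and all the free edges are attached at the other end, and we call these edges the *bundle* of Q_j. By (6), the bundle contains an outward edge.

Set d_{Q_i} = 1. Put d_e = 1 on the inner edges of Q_i, on e_i, and on one outward edge at Q_i. Put d_e = −1 on one outward edge at Q_{i+1}. All other values are zero.

The bundle of Q_i has total d-value 1, and the bundle of Q_{i+1} has total d-value 0. So (P1)–(P3) hold. Moreover,

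d(δ(X)) = d_{Q_j} · x(δ(X))/t_j  for X ⊆ Q_j.

Apart from floating vertices, a set of level t_j in the chain has the form S_{j−1} ∪ X with ∅ ≠ X ⊆ Q_j. Its cut value is

2t_{j−1} + x(δ(X)) − 2x(X, S_{j−1}).

This equals 2t_j only if x(δ(X)) = 2t_j and e_{j−1} ends in X. So the d-value of its cut is 0 + 2 − 0 = 2 when j = i, and 2 + 0 − 2 = 0 when j = i + 1. This verifies (P4) for the rings in R_i and R_{i+1}.

No other ring meets a changed edge. Also, Q_i leads no set of another chain. Indeed, such a set would lie inside N_{Q_i} = S_i and would meet both S_{i−1} and R_i, so it would contain S_{i−1} and belong to this chain. Hence d ∈ P.

*Step 5: conclusion.* In each chain, split the interior indices into disjoint consecutive pairs. At least D/2 − O(a) of these pairs consist of two clean indices. By Step 3 or Step 4, each such pair yields a vector of P. On the free edges, these vectors have nonempty and pairwise disjoint supports. So D/2 − O(a) ≤ dim P ≤ 3a. □

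**Proof of Lemma 3.1.** At most B_v edges are full at a vertex v ∈ W, because x(δ(v)) ≤ B_v y_v and y_v > 0. Every other edge at v is free or is an exit. By Lemmas 3.7 and 3.8,

Σ_{v∈W} (deg_G(v) − B_v) ≤ 2m + 2D = O(a).

Since W ≠ ∅, we have a ≤ 2|W|. So the right side is at most C|W| for an absolute constant C, and some v ∈ W has deg_G(v) ≤ B_v + C. □
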